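# The quasi-polynomial cost of placing $K$ adaptive shifts on a phylogeny

Claude

*Autonomous unpublished manuscript*

**Summary.** Adaptive events in the history of a quantitative trait can be modeled as shifts of a Brownian or Ornstein-Uhlenbeck process running on a phylogeny. Bastide, Mariadassou and Robin build their estimator from the most likely allocation of exactly $K$ shifts, which they approach with an EM algorithm. We ask what it costs to find this allocation exactly. On a tree with $n$ tips, exhaustive search examines about $n^K$ allocations. We prove that a simple pruning recursion needs only $n^{O(\log^3K)}$ operations, whatever the tree and the data. We also prove that, under the exponential time hypothesis, the exponent of any exact algorithm must grow at least like $\log K$, even on binary ultrametric trees. Under this hypothesis, the problem is therefore neither polynomial nor NP-hard.

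## 1 Introduction

### 1.1 Motivations: Estimators Defined by a Global Maximum

When a lineage enters a new niche, its descendants may carry the mark of this event in their traits. Bastide, Mariadassou and Robin (2017), hereafter BMR, locate such events in two stages. They first maximize the likelihood for each number $K$ of shifts. They then choose $K$ with a non-linear penalty, derived from the number of identifiable scenarios.

Their oracle inequality is a statement about the *global* maximum for each $K$, which an EM algorithm need not reach. It is thus natural to ask whether this maximum can be computed at all without enumerating the scenarios.

### 1.2 A Fixed Budget of Shifts

Two features make the problem difficult. First, the tips are correlated, so that moving one shift can alter the reconstructed values of many ancestors. Second, the budget is global: a shift added in one clade must be removed from another. This budget cannot be replaced by a price per shift.

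**Example 1.1.** On a star with four unit branches and tip values $(1,1,-1,-1)$, the best residual sums of squares with $0$, $1$ and $2$ shifts are $4$, $8/3$ and $0$. As $8/3>(4+0)/2$, no linear penalty ever selects one shift.

### 1.3 Scope of this article

**State of the Art.** Shifts are usually searched for by stepwise selection (Ingram and Mahler, 2013; Ho and Ané, 2014), by the lasso (Khabbazian et al., 2016), or by EM (BMR; Bastide et al., 2018). None of these methods certifies a global maximum. For fixed $K$, we know of no earlier exact method with exponent $o(K)$, and of no hardness result.

Recursions on piecewise quadratic functions are classical in segmentation (Rigaill, 2015; see Thépaut, 2019, for trees). For non-convex penalties on the branches of a tree, Kolmogorov et al. (2016) and Kuric et al. (2024) obtain exponential worst-case bounds. Polynomial bounds are known for related problems on trees that have no global budget: penalized indicator variables (Bhathena et al., 2024), box constraints (Del Pia and Khajavirad, 2026), and the penalized Potts model (Li and Han, 2026).

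Das and Kempe (2008) do handle a fixed number of regressors when their Gram matrix is supported on a tree, but here that matrix is dense. The quasi-polynomial bound of Gusfield (1980) concerns sums of costs that share one linear parameter, whereas here each ancestor brings its own.

**Our contribution.** We show that the maximum likelihood with $K\ge2$ shifts can be found in $n^{O(\log^3K)}$ operations (Theorem 4.1). The same then holds for the estimator of BMR with at most $K$ shifts. We also show that, under the exponential time hypothesis, the exponent cannot be $o(\log K)$ (Theorem 4.2).

The algorithm is the expected recursion, and the work lies in its analysis. The main step replaces the missing price per shift by a majority vote among a few small knapsack problems. It borrows the halving argument of Littlestone (1988) and the compression argument of Moran and Yehudayoff (2016), and was suggested by the treatment of partial concepts in Alon et al. (2021). The counting by rounds is in the spirit of Mulmuley (1999).

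**Outline.** Section 2 states the model and the recursion. Section 3 bounds the number of allocations that the recursion has to keep. Section 4 gives the consequences for inference and the lower bound. One technical computation is postponed to Appendix A.

## 2 Statistical Modeling

### 2.1 Probabilistic Model

**Tree Parametrization.** The tree is rooted and has $n$ tips. It is binary, except in Remark 4.1. A branch bears the name $e$ of its lower node, starts at the parent $\mathrm{pa}(e)$, and has length $\ell_e>0$. The vector $T_e\in\{0,1\}^n$ indicates the tips that descend from it. An *allocation* is a set $S$ of branches, which are said to be *shifted*.

**Brownian Motion (BM).** The vector $y$ of tip values is Gaussian, with mean $\mu\mathbf 1+\sum_{e\in S}\delta_eT_e$ and covariance $\sigma^2V$, where $V=\sum_e\ell_eT_eT_e^\top$. Up to a constant, the profile log-likelihood of $S$ is $-\frac n2\log R(S)$, where
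$$R(S)=\min_{\mu,\delta}\Big\|y-\mu\mathbf 1-\sum_{e\in S}\delta_eT_e\Big\|^2_{V^{-1}},\qquad \|r\|^2_{V^{-1}}=r^\top V^{-1}r .$$
Given rational lengths and data, we want
$$R_K=\min_{|S|=K}R(S)$$
and an allocation that attains it. For $K\le n-1$, the minimum is unchanged if $\mathbf 1$ and the $T_e$, $e\in S$, are required to be independent, since a redundant column can be traded for a new one. This independence is how BMR characterize parsimony in their Section 3.3.

### 2.2 Ancestral Values Point of View

In what follows, $X$ denotes values at the nodes, always equal to $y$ at the tips.

**Lemma 2.1 (Energy of an Allocation).** *For every allocation $S$,*
$$R(S)=\min_X\sum_{e\notin S}\frac{(X_e-X_{\mathrm{pa}(e)})^2}{\ell_e}.\tag{2.1}$$

*Proof.* The minimum norm formula gives $r^\top V^{-1}r=\min\{\sum_e z_e^2/\ell_e:\sum_ez_eT_e=r\}$. Give $X$ the root value $\mu$, the increment $z_e$ on unshifted branches, and the increment $z_e+\delta_e$ on shifted ones. As $\delta_e$ is free, we can take $z_e=0$ on $S$. ∎

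**Ornstein-Uhlenbeck (OU).** Consider the stationary OU model of BMR on an ultrametric tree, with fixed selection strength $\alpha>0$. Its mean spaces are those of the BM. Its covariance is proportional to $\mathbf 1\mathbf 1^\top+V'$, where $V'$ is built from the lengths $e^{2\alpha t_i}-e^{2\alpha t_{\mathrm{pa}(i)}}$, and $t_i$ is the depth of node $i$. In the minimum norm formula, the term $\mathbf 1\mathbf 1^\top$ is absorbed by $\mu$.

The OU problem is thus the BM problem on a rescaled tree, as in Bastide et al. (2018), and every ultrametric tree arises in this way. Both of our theorems apply to it, with the rescaled lengths as input.

### 2.3 A Pruning Recursion

Let $i$ be an internal node, and $S$ an allocation strictly below it. Write $q_{i,S}(x)$ for the minimal energy (2.1) below $i$ given $X_i=x$. This is a convex polynomial of degree at most two.

Let $F_i^k=\min_{|S|=k}q_{i,S}$, an empty minimum being $+\infty$. If $i$ has children $a$ and $b$, then
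$$F_i^k=\min_{k_1+k_2=k}\big(\bar F_a^{k_1}+\bar F_b^{k_2}\big),\qquad
\bar F_a^k(x)=\min\Big\{\min_z\Big[F_a^k(z)+\frac{(z-x)^2}{\ell_a}\Big],\ \min_zF_a^{k-1}(z)\Big\}.\tag{2.2}$$
For a tip $a$, we have instead $\bar F_a^0(x)=(x-y_a)^2/\ell_a$, $\bar F_a^1=0$, and $\bar F_a^k=+\infty$ for $k\ge2$. At the root, $R_K=\min_xF^K_{\rm root}(x)$.

A *piece* of $F_i^k$ is a polynomial that coincides with it on an open interval. The algorithm stores the pieces, each with one allocation that produces it. It applies (2.2) to the stored polynomials, and discards the results that are not pieces. Its cost is governed by the number of pieces, which we now bound.

## 3 Complexity of the Collection of Optimal Allocations

### 3.1 Definition of the problem

In this section, $2\le K\le 2n-2$, and all implied constants are absolute. Each branch carries an arbitrary real weight $w_e$, which will serve to break ties.

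**Definition 3.1 (Exposed Allocation).** An allocation of size $K$ is *exposed* if, for some root value $x$, it is the only minimizer of $q_{{\rm root},S}(x)+\sum_{e\in S}w_e$ among allocations of size $K$.

**Proposition 3.1 (Number of Exposed Allocations).** *There are at most $n^{O(\log^3K)}$ exposed allocations.*

The proof occupies the rest of the section. We first attach to each exposed allocation a short rule that certifies its local optimality. We then show that any one rule leaves few candidates in each part of the tree. Finally, we count the rules that lead to different candidates.

**Definition 3.2 (Segments).** The *clade* $[a]$ consists of branch $a$ and all the branches below it. It has one *end*, the node $\mathrm{pa}(a)$. If $b$ is an internal node equal to or below $a$, then $[a,b]$ is $[a]$ without the branches strictly below $b$. It has two ends, $\mathrm{pa}(a)$ and $b$, joined by its *spine*. Sets of either kind are *segments*. The nodes of a segment that are neither ends nor tips are its *inner* nodes.

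There are at most $4n^2$ segments. A segment contains exactly one branch at each end, and all three branches at each inner node.

**Local Energy.** For a segment $W$, put
$$\mathcal E_W(S,X)=\sum_{e\in W\cap S}w_e+\sum_{e\in W\setminus S}\frac{(X_e-X_{\mathrm{pa}(e)})^2}{\ell_e}.$$
Let $G_W(S,X)$ be its minimum over the inner values. It depends only on $S\cap W$ and on the values of $X$ at the ends.

Deleting the shifted branches splits the nodes of $W$ into components. On a component that contains a tip or an end, the minimizer is unique, and each inner value is a weighted mean of its neighbors. On any other component we choose the value $0$. These *fitted* values are affine functions of the end values, and they remain fitted on every smaller segment.

### 3.2 Pricing the Shifts

Fix an exposed allocation $S^*$ and a root value that exposes it. Let $X^*$ be the minimizing values, set to $0$ on components with neither a tip nor the root. They are fitted on every segment.

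**Definition 3.3 (Moves).** A *move* is a segment $W$ together with an allocation $S'\subset W$, such that $|S'|\le K$ and $S'\ne S^*\cap W$. Its *count* and *cost* are
$$d=|S'|-|S^*\cap W|\in[-K,K],\qquad c=G_W(S',X^*)-G_W(S^*,X^*).$$

Moves on disjoint segments can be performed together, and they leave the root value unchanged. Since $S^*$ is the only minimizer, every non-empty family of disjoint moves satisfies
$$\sum d=0\quad\Longrightarrow\quad\sum c>0.\tag{3.1}$$
A price $\lambda$ per shift would certify (3.1) through the tests $c+\lambda d>0$. It need not exist, and the next definition provides a substitute.

**Definition 3.4 (Voters and Panels).** A *voter* consists of two lists of pairs (count, cost) in $\mathbb Z\times\mathbb R$. For $t\in\mathbb Z$, let $H(t)$ be the least total cost of a selection of total count $t$ from the two lists. Each entry is used at most once, the empty selection is allowed, and $H(t)=+\infty$ if no selection exists. Let $A$ be the set of those $t$ for which $H(t)$ is attained within the first list. Put
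$$\Phi(d,c)=\#\{t\in A:\ H(t)<H(t-d)+c\}.$$
The voter *approves* $(d,c)$ if $\Phi(d,c)>\Phi(-d,-c)$. A *panel* is a list of voters. It approves a pair when a strict majority of its voters do.

As $\Phi$ is non-decreasing in $c$, approval is preserved when $c$ increases. Moreover, for every panel,
$$(d,c)\text{ and }(-d,c')\text{ both approved}\quad\Longrightarrow\quad c+c'>0.\tag{3.2}$$
Indeed, some voter approves both pairs. If $c+c'\le0$, this voter gives the contradiction
$$\Phi(d,c)>\Phi(-d,-c)\ge\Phi(-d,c')>\Phi(d,-c')\ge\Phi(d,c).$$

**Lemma 3.1 (Few Rejections).** *Let $(d_1,c_1),\dots,(d_r,c_r)$ be pairs with $|d_i|\le K$. Assume that all non-empty subfamilies satisfy (3.1), and that distinct subfamilies have distinct total costs. Let voter $j$ have the pairs before $j$ as its first list, and the pairs after $j$ as its second. Then voter $j$ approves $(d_j,c_j)$ for all but at most $\log_2(rK+1)$ indices $j$.*

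*Proof.* For each attainable total count $t$, let $I_t\subset\{1,\dots,r\}$ be the cheapest subfamily with that count. Let $N_j=\#\{t:I_t\subset\{1,\dots,j\}\}$. This sequence is non-decreasing, and $N_r\le rK+1$. By (3.1), $I_0$ is empty, so that $N_0=1$.

For voter $j$, the number $H(t)$ is the best cost of count $t$ without pair $j$, and $H(t-d_j)+c_j$ is the best cost with it. Hence $\Phi(d_j,c_j)=N_{j-1}$.

Similarly, $\Phi(-d_j,-c_j)$ counts the $t\in A$ such that $H(t)+c_j<H(t+d_j)$. These are the $t$ for which $I_{t+d_j}$ has largest element $j$, so there are $N_j-N_{j-1}$ of them. Each rejection thus forces $N_j\ge2N_{j-1}$. ∎

**Proposition 3.2 (Existence of a Small Panel).** *There exist a set $B$ of $O(\log^3K)$ branches and a panel that approves every move whose segment avoids $B$. The panel has $O(\log K)$ voters, each made of $O(\log K)$ pairs with counts in $[-K,K]$.*

*Proof.* There are finitely many moves. Lower their costs slightly, so that (3.1) persists and distinct sets of moves have distinct total costs. By monotonicity, it suffices to approve the lowered costs.

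Choose a positive integer $m=O(\log K)$ with $m\ge6\log_2(mK+1)$. Call *rule* a set $B_0$ of at most $6m^2$ branches together with a voter made of at most $m$ moves. A rule *fails* on a move if the move avoids $B_0$ and the voter does not approve it.

*Step 1: for any distribution on moves, some rule fails with probability at most $1/3$.* Draw $6m^2$ independent moves, and let $B_0$ consist of the top branches of their segments. Then draw $m$ further independent moves $M_1,\dots,M_m$.

If two segments share a branch, one of them contains the top branch of the other. Given $M_i$, let $p$ be the probability that its segment contains the top branch of a random move. For $j\neq i$, this segment avoids $B_0$ and contains the top branch of $M_j$ with probability $p(1-p)^{6m^2}\le1/(6m^2)$. So, with probability at least $5/6$, the moves $M_i$ that avoid $B_0$ are pairwise disjoint.

Build voter $j$ from the moves $M_i$, $i\ne j$, that avoid $B_0$, placing those with $i<j$ in the first list. For $j$ uniform, Lemma 3.1 shows that this rule fails on $M_j$ with probability at most
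$$\frac16+\frac{\log_2(mK+1)}{m}\le\frac13.$$
The rule is independent of $M_j$, so one of its realizations has the required property.

*Step 2: a short majority.* By the minimax theorem, there is a distribution on rules under which each move has failure probability at most $1/3$. Associate with each move the set of rules that fail on it. We bound the number $\Pi(J)$ of traces that these sets can have on $J$ rules.

These rules involve at most $6m^2J$ branches. The sets $[a]$ and $[a]\setminus\{a\}$ are pairwise nested or disjoint, so they have at most $12m^2J$ traces on these branches. Every segment is the difference of two of them. Furthermore, for fixed $d$, the set of approving voters grows with $c$. Hence
$$\Pi(J)\le(12m^2J)^2(2K+1)(J+1).$$

By the inequality of Vapnik and Chervonenkis (1971), the failure frequencies among $J\ge98$ independent rules are all within $1/7$ of their expectations, except with probability at most $4\Pi(2J)e^{-J/392}$. This is less than one for some $J=O(\log K)$. As $1/3+1/7<1/2$, we get $J$ rules of which fewer than half fail on any given move. Take their voters as the panel, and the union of their branch sets as $B$. ∎

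### 3.3 Separated Families

Property (3.2) will lead to families of the following kind.

**Definition 3.5 (Separation).** Let $C$ be a segment. Consider a finite family of pairs $(S,X)$, where $S\subset C$ and $X$ is fitted for some end values. The family is *separated* if, for any two members and any segment $W\subset C$ with $S\cap W\ne S'\cap W$,
$$G_W(S',X)+G_W(S,X')>G_W(S,X)+G_W(S',X').\tag{3.3}$$

Given two members, put $D=X-X'$. Let $u$ be an end of $W$, and $u'$ its neighbor in $W$. We call this end *closed* if the branch $uu'$ is shifted in both members. We call it *crossing* if that branch is shifted in neither and $D_u\ge0>D_{u'}$.

**Lemma 3.2 (No Crossing).** *Take two members of a separated family, and a segment $W\subset C$ whose ends are each closed or crossing. Then all its ends are closed, $S\cap W=S'\cap W$, and $D=0$ at its inner nodes.*

*Proof.* The claim is immediate if $W$ is a single branch. Otherwise, exchange the allocations and the inner values of the two members on $W$, keeping their end values. The sum of the two energies changes only at the crossing ends. Each of these adds $2D_uD_{u'}/\ell\le0$, where $\ell$ is the length of $uu'$. Thus (3.3) fails, and $S\cap W=S'\cap W$.

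The difference $D$ therefore has the weighted mean property. It vanishes at the tips, and on components with no tip or end. It is non-negative at the ends that are not closed. By the maximum principle, $D\ge0$ at all inner nodes, so no end is crossing. Exchanging the roles of the two members then gives $D=0$. ∎

**Lemma 3.3 (Thresholds).** *Suppose that a separated family induces $N$ distinct allocations on a clade $[a]\subset C$. Then there are at most $2N-2$ real thresholds such that $S\cap[a]$ is determined by which of them $X_{\mathrm{pa}(a)}$ exceeds.*

*Proof.* Sort the members by $x=X_{\mathrm{pa}(a)}$. Take two distinct induced allocations $S,S'$, and let $q(x)=G_{[a]}(S',x)-G_{[a]}(S,x)$. By (3.3), $q$ is strictly larger at every point carrying $S$ than at every point carrying $S'$. In particular, equal points carry the same allocation.

As $q$ has degree at most two, the alternation $S,S',S,S'$ cannot occur. A sequence on $N$ symbols without such an alternation has at most $2N-1$ runs (Davenport and Schinzel, 1965). ∎

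**Proposition 3.3 (Size of a Separated Family).** *A separated family contains at most $300\,n^8$ distinct allocations.*

*Proof.* *Clades.* Let $[v]\subset C$. Say that a member *reaches* a node $u$, equal to or below $v$, if it has no shift on the path from node $v$ to node $u$. We prove by induction on $\nu$ that a subfamily whose members reach $\nu$ nodes altogether induces at most $\nu^3$ allocations strictly below $v$.

Choose a deepest node $u$ whose subtree contains more than $\nu/2$ of the reached nodes. The members that do not reach $u$ reach fewer than $\nu/2$ nodes. They induce at most $\nu^3/8$ allocations.

The other members have no shift on the path from $v$ to $u$. Let $[a_1],[a_2],\dots$ be the clades hanging from this path, including those of the children of $u$. Let $\nu_i\le\nu/2$ be the number of reached nodes at or below $a_i$. By Lemma 3.2, the members that shift branch $a_i$ all agree on $[a_i]$. By induction, the remaining ones induce at most $\nu_i^3$ allocations there. So Lemma 3.3 gives at most $2\nu_i^3$ thresholds for this clade.

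By Lemma 3.2 again, $X_v\ge X'_v$ implies $X\ge X'$ along the whole path. The sets of exceeded thresholds are therefore nested. These members thus induce at most $1+2\sum_i\nu_i^3\le1+\nu^3/2$ allocations. The total is at most $\lfloor1+5\nu^3/8\rfloor\le\nu^3$, which completes the induction.

It follows that a clade with $\nu$ branches carries at most $1+\nu^3$ allocations. This settles the case where $C$ is a clade.

*Segments with two ends.* Group the members by their first and last shifted branches on the spine, with one more group for those that have none. There are at most $n^2$ groups. By Lemma 3.2, the members of a group have the same shifts on the spine.

Within a group, $D$ cannot have signs $+,-,+$ at three spine nodes taken in order. Otherwise, take the maximal unshifted subpath of the spine around the middle node on which $D<0$. The two spine branches next to it delimit a segment whose ends are closed or crossing. This contradicts Lemma 3.2.

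The clades hanging from the spine have at most $2(2n)^3$ thresholds altogether. Within a group, the set of exceeded thresholds determines the allocation. These sets shatter no triple of thresholds. Indeed, two thresholds at the same node cannot be shattered, and at three distinct nodes the patterns $101$ and $010$ would give the signs $+,-,+$.

By the lemma of Sauer (1972), a family that shatters no triple among $N$ points has at most $1+N+\binom N2$ members. The total is hence at most $n^2(1+16n^3)^2\le300\,n^8$. ∎

### 3.4 Counting the Exposed Allocations

We need one fact from real algebraic geometry. Take $s\ge2$ polynomials of degree at most two in $(\xi,\theta)\in\mathbb R^2\times\mathbb R^p$. Let $\Sigma(\theta)$ be the set of sign vectors that they take as $\xi$ varies. Then
$$\Sigma(\theta)\text{ takes at most }s^{O(p)}\text{ values.}\tag{3.4}$$
Indeed, two projection steps of cylindrical algebraic decomposition give $O(s^4)$ polynomials in $\theta$, of bounded degree, such that $\Sigma$ is constant on each connected set where their signs are constant. Their sign conditions have $(O(s^4))^p$ connected components (Basu et al., 2006, Chapters 5 and 7).

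*Proof of Proposition 3.1.* *Step 1: lists of candidates.* Given a panel, we define lists $\mathcal L_j(C)$ for all segments $C$ and for $0\le j\le\bar\jmath=\lceil\log_2K\rceil$. The list $\mathcal L_0(C)$ contains all subsets of $C$ of size at most three.

For $j\ge1$, let $\mathcal M_j(C)$ contain the allocations of size at most $K$ of the form $S_1\cup\dots\cup S_r$. Here $C_1,\dots,C_r$ is any partition of $C$ into $r\le5$ segments, and $S_i\in\mathcal L_{j-1}(C_i)$.

An allocation $S\in\mathcal M_j(C)$ is kept in $\mathcal L_j(C)$ if, for some end values with fitted values $X$, the panel approves
$$\big(|S'\cap W|-|S\cap W|,\ \ G_W(S',X)-G_W(S,X)\big)\tag{3.5}$$
for every segment $W\subset C$ and every $S'\in\mathcal M_j(C)$ with $S'\cap W\ne S\cap W$.

Choose one such $X$ for each allocation kept. By (3.2), the resulting family is separated. Hence $|\mathcal L_j(C)|\le300\,n^8$ and $|\mathcal M_j(C)|\le n^{O(1)}$, uniformly in $j$.

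*Step 2: exposed allocations survive.* Let $S^*$ be exposed, and take $B$ and the panel from Proposition 3.2. We claim that $S^*\cap C\in\mathcal L_j(C)$ whenever $C$ avoids $B$ and $s=|S^*\cap C|\le2^j+2$. This holds for $j=0$.

Let $j\ge1$. If $s\le3$, use the partition of $C$ into one part. Otherwise, take a deepest inner node $u$ with more than $s/2$ of these shifts strictly below it. Cut $C$ at $u$ and, if $C$ has a spine, at the spine node nearest to $u$. This gives at most five segments, each with at most $s/2+1\le2^{j-1}+2$ shifts.

In both cases, $S^*\cap C\in\mathcal M_j(C)$ by induction. With $X=X^*$, every pair (3.5) is the count and cost of a move that avoids $B$. It is approved, which proves the claim.

Now cut the tree at the root, at the nodes of the branches of $B$, and at the most recent common ancestors of these nodes. This partitions the branches outside $B$ into $O(|B|+1)$ segments. So $S^*$ is specified by $B$, by $S^*\cap B$, and by one entry of $\mathcal L_{\bar\jmath}(C)$ for each of these segments. One system of lists therefore accounts for at most $n^{O(\log^3K)}$ exposed allocations.

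*Step 3: the number of systems of lists.* For a panel as in Proposition 3.2, the lengths of the voters' lists and their integer counts can be chosen in $\exp O(\log^3K)$ ways. Fix them. The costs form a vector $\theta\in\mathbb R^p$, with $p=O(\log^2K)$.

The verdict of a voter on $(d,c)$ is determined by $d$ and by the signs of $\sigma-\sigma'$ and $c+\sigma-\sigma'$. Here $\sigma$ and $\sigma'$ range over the $K^{O(1)}$ subset sums of its costs.

Suppose that all the lists of round $j-1$ are given. Then all the sets $\mathcal M_j(C)$ are fixed. There are $n^{O(1)}$ tests (3.5), and in each of them $c$ is a polynomial of degree at most two in the end values $\xi$ of $C$. The lists of round $j$ are thus determined by $\Sigma(\theta)$, for a family of $n^{O(1)}$ polynomials. By (3.4), there are $n^{O(p)}$ possibilities for them.

Over $\bar\jmath$ rounds, this gives $n^{O(p\bar\jmath)}=n^{O(\log^3K)}$ systems. Together with Step 2, this proves the proposition. ∎

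## 4 Statistical Inference

### 4.1 Exact Maximization

**Theorem 4.1 (Upper Bound).** *For every tree, all data and $2\le K\le n-1$, the recursion of Section 2.3 computes $R_0,\dots,R_K$ and optimal allocations in $n^{O(\log^3K)}$ arithmetic operations and comparisons. All the numbers involved have length polynomial in that of the input.*

*Proof.* Fix $i$ and $k\le K$. If $k\le1$, then $F_i^k$ has at most $2n$ pieces. Otherwise, choose for each piece a point where it is strictly smaller than every other polynomial $q_{i,S}$ with $|S|=k$. Number the branches and set $w_e=\epsilon2^e$. For small $\epsilon>0$, the weighted minimizer at each chosen point is unique, and produces the corresponding piece. By Proposition 3.1, applied to the subtree of $i$, there are at most $P=n^{O(\log^3K)}$ pieces.

Each use of (2.2) creates $O(KP^2)$ polynomials. Their lower envelope is found by sorting the roots of their pairwise differences. These roots are algebraic of degree at most two, and can be compared exactly in $O(1)$ rational operations. Finally, each stored polynomial is some $q_{i,S}$, whose coefficients have polynomial length by Cramer's rule. ∎

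The panels appear only in the analysis, and the algorithm never constructs them.

**Remark 4.1 (Polytomies).** A non-binary tree can be resolved with new branches of length $\eta$, on which the shift option of (2.2) is removed. The new matrix lies between $V$ and $(1+n^2\eta/\min_e\ell_e)V$. As the numbers $R(S)$ have polynomial length, some $\eta$ of polynomial length preserves all strict inequalities between them. In the proof above, it suffices to give a large weight to the new branches. Theorem 4.1 hence also holds for such trees, up to a factor polynomial in the input length.

**Model Selection.** For fixed $\alpha$, BMR choose $K$ by minimizing $R_K\{1+\mathrm{pen}(K)/(n-K-1)\}$. Given the table of penalties, Theorem 4.1 computes the exact estimator to which their oracle inequality applies, in quasi-polynomial time.

### 4.2 A Lower Bound

The *exponential time hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction, it implies the same statement for Subset Sum on $N$ positive integers of $O(N)$ bits.

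**Theorem 4.2 (Lower Bound).** *Assume ETH, and let $\Lambda$ be the length of the input. The following holds even for binary ultrametric trees with $K<\sqrt n$.*

1. *There is $c>0$ such that, for every large fixed $k$ and $K=2^k-1$, the value $R_K$ cannot be computed in time $O(\Lambda^{ck})$. In particular, no algorithm runs in time $f(K)\Lambda^{o(\log K)}$.*
2. *No algorithm runs in time $\Lambda^{o(\log\Lambda)}$.*

We go through the $k$-SUM problem, whose hardness under ETH is known from Pătrașcu and Williams (2010). We are given integers $0=a_1<\dots<a_L$, split into $k$ consecutive blocks of size $M$, and an integer target $\tau$. A *transversal* $I$ contains one index from each block. The question is whether $\sum_{i\in I}a_i=\tau$ for some transversal.

**A Comb that Squares Sums.** Take a path with nodes at depths $0=t_1<\dots<t_L$, and attach to node $i$ a pendant branch of length $1-t_i$. Without shifts, the energy of tip values $u\in\mathbb R^L$ is
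$$Q(u)=\min_x\Big\{\sum_i\frac{(x_i-u_i)^2}{1-t_i}+\sum_{i<L}\frac{(x_{i+1}-x_i)^2}{t_{i+1}-t_i}\Big\}.$$
We write $z^I$ for the vector equal to $z$ on $I$ and to $0$ elsewhere. The next lemma is proved in Appendix A.

**Lemma 4.1 (Encoding of the Sums).** *One can compute in polynomial time rational depths $t_i\le1/2$, and rationals $z_i\in(0,1]$, $\kappa_i$ and $\beta>0$, with the following properties. The form $Q$ has negative off-diagonal coefficients. For every transversal $I$, we have $Q(z^I)\le k$ and*
$$\Big|Q(z^I)-\sum_{i\in I}\kappa_i-\beta\Big(\sum_{i\in I}a_i-\tau\Big)^2\Big|\le\frac\beta8 .$$

It remains to make the budget of shifts select a transversal.

*Proof of Theorem 4.2.* *Construction.* Let $K=2^k-1$, and let $p_i=2^{r-1}$ for $i$ in block $r$. With $\kappa=\max_i|\kappa_i|$, put
$$C_0=(2k+1)\kappa+3k,\qquad C_1=k(C_0+\kappa)+2k,\qquad\Gamma=17C_1+256k/\beta,$$
$$\Gamma_i=\Gamma-\frac{C_0-\kappa_i}{p_i}\in[\Gamma/2,\Gamma],\qquad\eta_i=\frac{2z_i^2}{\Gamma_i}\le\frac4\Gamma,\qquad R^\circ=\sum_ip_i\Gamma_i-K\Gamma .$$

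Replace the last $2\eta_i$ of pendant branch $i$ by any binary ultrametric tree of that height made of $p_i$ cherries. Each cherry has two branches of length $\eta_i$, with tip values $z_i$ and $-z_i$. We call this group of cherries *clade $i$*. After erasing the nodes with a single child, we have a binary ultrametric tree with $n=2MK$ tips.

*Energy of an allocation.* Call a cherry *broken* if one of its two pendant branches is shifted. An unbroken cherry of clade $i$, with value $x$ at its node, has energy $\Gamma_i+2x^2/\eta_i$. If an allocation $S$ of size $K$ breaks fewer than $K$ cherries, then $R(S)\ge R^\circ+\Gamma>R^\circ+C_1$.

Otherwise, $S$ consists of one branch in each of $K$ cherries. The constants $\Gamma_i$ of the unbroken cherries add up to
$$R^\circ+\sum_{\rm broken}\frac{C_0-\kappa_i}{p_i}\ \ge\ R^\circ.$$
Apart from these constants, each cherry acts as a single tip. This tip has value $0$ and length $\eta_i/2$ if the cherry is unbroken. It has value $\pm z_i$ and length $\eta_i$ if the cherry is broken.

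Suppose that two such tips of clade $i$ have different values. The path between them has length at most $4\eta_i$, so its energy is at least $z_i^2/(4\eta_i)=\Gamma_i/8>C_1$. Again, $R(S)>R^\circ+C_1$.

In the remaining case, a set $I$ of clades is entirely broken, with values $\sigma_iz_i$ for signs $\sigma_i$. The other clades are unbroken, so $\sum_{i\in I}p_i=K$. Each clade, with its stem, acts as one branch of length between $1-t_i-2\eta_i$ and $1-t_i$. Therefore
$$R(S)=R^\circ+\sum_{i\in I}(C_0-\kappa_i)+\lambda\,Q(\sigma z^I)\quad\text{for some }\lambda\in[1,1+32/\Gamma].\tag{4.1}$$

*The optimum is a transversal.* A transversal with positive signs gives $R(S)\le R^\circ+C_1$, so the optimum has the form (4.1). A sum of powers of two equal to $2^k-1$ has at least $k$ terms, and has exactly $k$ only if they are distinct. So if $I$ is not a transversal, then
$$R(S)\ge R^\circ+(k+1)(C_0-\kappa)>R^\circ+C_1.$$

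Moreover $Q(\sigma z^I)\ge Q(z^I)$, because the off-diagonal coefficients of $Q$ are negative. As $32k/\Gamma\le\beta/8$, Lemma 4.1 gives
$$\Big|R_K-R^\circ-kC_0-\beta\min_{I\text{ transversal}}\Big(\sum_{i\in I}a_i-\tau\Big)^2\Big|\le\frac\beta4 .$$
The $k$-SUM instance thus has a solution if and only if $R_K\le R^\circ+kC_0+\beta/2$.

*Running times.* Split a Subset Sum instance into $k$ groups of at most $\lceil N/k\rceil$ integers. List the distinct subset sums of each group. Pad each list to size $M=2^{\max(k,\lceil N/k\rceil)}$ with new numbers larger than the target. Add an offset to each list so that the lists become consecutive increasing blocks, and add the sum of the offsets to the target.

The resulting tree has $n=2MK>K^2$ tips. It is written down in time $(nN)^{C}$, for an absolute constant $C$.

For fixed $k$, this time is $O(2^{2CN/k})$. An algorithm with exponent $ck\ge1$ would then solve Subset Sum in time $O(2^{2CcN})$, which proves the first claim for $c$ small. For $k=\lceil\sqrt N\rceil$, we get $\Lambda=2^{O(\sqrt N)}$. A time $\Lambda^{o(\log\Lambda)}$ would be $2^{o(N)}$, which proves the second claim. ∎

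**Corollary 4.1 (Intermediate Complexity).** *Deciding whether $R_K$ is at most a given rational is in NP. Under ETH, this problem is neither in P nor NP-hard.*

*Proof.* An allocation is a certificate, and the reduction above excludes P. If the problem were NP-hard, Theorem 4.1 would solve 3-SAT in time $\exp O(\log^4N)$. ∎

**Remark 4.2.** The best exponent lies between $\log K$ and $\log^3K$, up to constants, and we do not determine it. The constants in Theorem 4.1 are large, and we make no claim about practical running times. Theorem 4.2 uses finely tuned data and concerns the exact maximum only. Both results are for a single trait, and for fixed $\alpha$ in the OU case.

## Appendix A: Proof of Lemma 4.1

Let $A=\max(a_L,|\tau|)$ and $\varepsilon=1/(Ck^2A^3)$, where $C$ is a large absolute integer. Put $t_i=2\varepsilon a_i/L$, $r_i=t_{i+1}-t_i$ and $g_i=1/(1-t_i)$. Define
$$\phi_1=\psi_L=1,\qquad\phi_{i+1}=\phi_i+r_i\sum_{l\le i}g_l\phi_l,\qquad\psi_i=\psi_{i+1}+r_i\sum_{l>i}g_l\psi_l .$$

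**The Form $Q$.** The part of the energy that is quadratic in $x$ has a tridiagonal matrix. All its rows but the last annihilate $\phi$, and all but the first annihilate $\psi$. The quantity
$$\omega=\psi_i\sum_{l\le i}g_l\phi_l+\phi_i\sum_{l>i}g_l\psi_l$$
does not depend on $i$, and the inverse matrix has entries $\phi_i\psi_j/\omega$ for $i\le j$. Hence
$$Q(u)=\sum_i\Big(g_i-\frac{g_i^2\phi_i\psi_i}{\omega}\Big)u_i^2-\frac2\omega\sum_{i<j}(g_i\phi_iu_i)(g_j\psi_ju_j),\tag{A.1}$$
and the off-diagonal coefficients are negative.

**Expansion.** The sequence $\phi$ increases from $1$, and $\phi_L\le1+2Lt_L\phi_L\le1+4\varepsilon A\phi_L$. The same argument applies to $\psi$. So $\phi_i$, $\psi_i$, $g_i$ and $\omega/L$ are all $1+O(\varepsilon A)$.

Let $\rho_i=\phi_i/\psi_i$. Since $\rho_{i+1}-\rho_i=\omega r_i/(\psi_i\psi_{i+1})$, summation gives
$$\rho_i/\rho_1=1+2\varepsilon a_i+O(\varepsilon^2A^2).$$

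Set $z_i=(1-\varepsilon a_i)/(g_i\psi_i)\in(0,1]$. Then $g_iz_i^2\le1$, and taking $x=0$ shows that $Q(z^I)\le k$. Furthermore,
$$g_i\psi_iz_i=1-\varepsilon a_i,\qquad g_i\phi_iz_i=\rho_1(1+\varepsilon a_i'),\quad\text{with }a_i'=a_i+O(\varepsilon A^2).$$

**Conclusion.** Call a function of transversals *additive* if it has the form $\sum_{i\in I}\kappa_i$. Constants are additive. So are $\sum_{i<j}a_i'$ and $\sum_{i<j}a_j$, taken over pairs in $I$, because the rank of an index in $I$ is the number of its block.

Let $\beta=\rho_1\varepsilon^2/\omega$. By (A.1), $Q(z^I)$ is an explicit additive function plus
$$2\beta\sum_{i<j}a_i'a_j=2\beta\sum_{i<j}a_ia_j+\beta\,O(k^2\varepsilon A^3).$$
The sum $2\sum_{i<j}a_ia_j$ differs from $(\sum_{i\in I}a_i-\tau)^2$ by an additive function. The error is at most $\beta/8$ for $C$ large. All the quantities come from linear recurrences of length $L$ with rational coefficients, so they are computable in polynomial time. ∎
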